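# Quadratic Lifting for Well-Conditioned Stable Koopman Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many observables a well-conditioned stable Koopman model needs. An invertible contracting system with $n$ states can be linearized with $n$ observables, so existence theory gives no reason to lift. We show that conditioning does. For observables with Hölder continuous derivatives, $Cn^2$ observables always give an exact and almost isometric embedding. On the other hand, for one quadratic contraction, every such embedding with at most $cn^2$ observables has distortion exponential in $n$. If simulation and reconstruction errors of size $\varepsilon$ are allowed, the sharp dimension for uniformly smooth observables is $n\min\{n,\log(1/\varepsilon)\}$. For arbitrary Lipschitz observables, including ReLU networks, exact lifting by a constant factor still leaves exponential distortion.

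## I. Introduction

A Koopman model encodes the state $x\in\mathbb R^n$ of a nonlinear system as $\phi(x)\in\mathbb R^N$, advances it with a matrix $A$, and decodes the result. Fan, Yi, Rye, Shi and Manchester [1] showed how to learn these components jointly while keeping $A$ stable. Following [2], they justified the model class by an equivalence between contraction and the existence of a stable Koopman embedding.

That equivalence does not say how to choose $N$. The embedding in [1, Theorem 1] has $N=n$, whereas the experiments use twenty observables for four states. The journal version [3, Remark 8] notes the contrast: lifting is unnecessary in theory, yet useful in simulations.

We explain the benefit of lifting through the *distortion* of $\phi$, the product of the Lipschitz constants of the encoder and its best decoder. Rescaling $\phi$ makes the latent simulation error as small as one likes, so that error is informative only when these constants are controlled. Distortion also governs the condition number of the contraction metric that the model certifies.

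The existence theory goes back to Hartman [4], who proved that a $C^{1,1}$ contracting diffeomorphism has a local $C^{1,\beta}$ linearization, with $\beta$ depending on its eigenvalues. Extensions to the basin of attraction appear in [5], [6]. Banach space versions under spectral band conditions appear in [7], [8], with constants that depend on the spectral decomposition. Rodrigues and Solà-Morales [9] found a Hilbert space contraction with no $C^1$ linearization, which suggests that these constants deteriorate with dimension. Recent work on the latent dimension gives error rates under spectral decay assumptions [10], and residual convergence together with experiments [11]. We know of no earlier result that determines the trade-off between lifted dimension and distortion.

We make three contributions.

- **C1** We prove that the worst-case distortion is $e^{\Theta(n)}$ throughout the range $n\le N\le cn^2$, and is exponentially close to one for $N\ge Cn^2$; see Theorem 1. No nonresonance, spectral gap or diagonalizability is assumed.
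- **C2** We find the sharp dimension for approximate models, with errors measured by uniform versions of the two losses in [1]; see Theorem 2.
- **C3** We prove a superlinear lower bound for all Lipschitz observables; see Theorem 3.

Section II sets up the problem. Section III treats exact embeddings, Section IV treats approximate and nonsmooth models, and Section V transfers the lower bounds to continuous time.

*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the Euclidean, operator and Frobenius norms, and $s_1\ge s_2\ge\cdots$ for singular values. $B_r$ is the closed ball of radius $r$ about the origin, and $B=B_1$. The $t$-th iterate of $f$ is $f^t$. The Hölder seminorm is $[\cdot]_\beta$, and $\|G\|_\beta=\sup\|G\|+[G]_\beta$. We fix a smooth function $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Positive constants $c,C$ may change from line to line. They depend only on $\beta$ and on the parameters $a,L,\rho,\mu$ below.

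## II. Problem Definition and Background

### A. Contracting systems

We consider $x(t+1)=f(x(t))$. Fix $a\ge1$, $L>0$, $\rho\in(0,1)$ and $0<\mu<\rho^2$.

**Definition 1.** The class $\mathcal C_n$ consists of the $C^1$ maps $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ such that, for all $x,x'$ and $t\ge0$,
$$
\|Df^t(x)\|\le a\rho^t,\qquad \operatorname{Lip}(Df)\le L,\qquad |f(x)-f(x')|\ge\mu|x-x'|.
$$

The first condition holds, with $a=\sqrt{a_2/a_1}$, if $f$ contracts at rate $\rho$ in a metric $a_1I\preceq M(x)\preceq a_2I$. Put $F=Df(0)$, so that $\|F^t\|\le a\rho^t$ and $\|F^{-1}\|\le1/\mu$. Telescoping the chain rule gives
$$
\operatorname{Lip}(Df^t)\le\sum_{i<t}a\rho^{t-i-1}L(a\rho^i)^2\le C\rho^t. \tag{1}
$$

**Remark 1.** The condition $\mu<\rho^2$ allows some directions to decay more than twice as fast as others. If instead $\mu>\rho^2$, no lifting is needed. The classical limit $\phi=\lim F^{-t}f^t$ then satisfies $\|D\phi(x)-I\|\le C|x|$, and the identity $\phi=F^{-t}\phi\circ f^t$ bounds its distortion on $B$ independently of $n$.

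### B. Koopman embeddings and models

Throughout, $N\ge n\ge3$, $\kappa\ge1$, $\phi:\mathbb R^n\to\mathbb R^N$, and $A\in\mathbb R^{N\times N}$ is Schur stable.

**Definition 2.** The pair $(\phi,A)$ is a *stable Koopman embedding with distortion $\kappa$* if

- **D1** $\phi(f^t(x))=A^t\phi(x)$ for all $x\in B$ and $t\ge0$;
- **D2** $|x-x'|\le|\phi(x)-\phi(x')|\le\kappa|x-x'|$ for all $x,x'\in B$.

For each $f$, take the infimum of $\kappa$ over embeddings in $\mathbb R^N$ with $\phi\in C^{1,\beta}(B)$. We denote the supremum of this number over $f\in\mathcal C_n$ by $\kappa_\beta(n,N)$. No bound is imposed on the Hölder constant of $D\phi$.

**Definition 3.** The triple $(\phi,A,\phi^L)$ is an *$\varepsilon$-model* if the decoder $\phi^L:\mathbb R^N\to\mathbb R^n$ is $1$-Lipschitz and, for all $x\in B$ and $t\ge0$,
$$
|\phi(f^t(x))-A^t\phi(x)|\le\varepsilon,\qquad |\phi^L(\phi(x))-x|\le\varepsilon. \tag{2}
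$$

Every $\varepsilon$-model satisfies
$$
|\phi(x)-\phi(x')|\ge|x-x'|-2\varepsilon\qquad(x,x'\in B). \tag{3}
$$
By Kirszbraun's extension theorem, every embedding gives a $0$-model.

### C. Two classical facts

Chebyshev's theorem states that a monic polynomial of degree $d$ reaches modulus at least $2(w/4)^d$ on any closed interval of length $w$. Let $X$ be a $d\times d$ matrix with eigenvalues $\lambda_i$, let $z_0\in\mathbb C$, and apply the theorem to $\prod_i(r-|\lambda_i-z_0|)$. Every interval in $[0,\infty)$ of length $w$ then has an interior point $r$ such that
$$
|\det(zI-X)|\ge(w/4)^d\qquad\text{whenever }|z-z_0|=r. \tag{4}
$$

The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^N$ has a zero if $N<d$.

## III. Dimension Criterion for Discrete-time Koopman Models

The following is our main result.

**Theorem 1.** There is $\beta_0>0$, depending only on $\rho$ and $\mu$, such that for every $\beta\in(0,\beta_0]$ and all $N\ge n\ge 3$,
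$$
cn-C\frac Nn\ \le\ \log\kappa_\beta(n,N)\ \le\ \max\Big\{Cn-c\frac Nn,\ e^{-n}\Big\}. \tag{5}
$$
The lower bound holds for every $\beta\in(0,1]$. It is witnessed by a system $f_n\in\mathcal C_n$ that is quadratic on $B$ and contracting in the Euclidean metric.

In particular, the lower bound covers all $C^2$ observables, however large their second derivatives. We prove the upper bound first.

### A. Linearization near the equilibrium

We need Hartman's theorem on a ball whose radius is only exponentially small in $n$, with a Hölder exponent independent of $n$. The use of spectral bands follows [4], [7], [8]. The uniform bounds come from choosing the band edges with (4), and from splitting the series for band $j$ one band further down.

**Proposition 1.** There is $\beta_0=\beta_0(\rho,\mu)>0$ with the following property. For $\beta\in(0,\beta_0]$ and $f\in\mathcal C_n$, there are $\delta\ge e^{-Cn}$ and a diffeomorphism $h$ of $\mathbb R^n$ such that
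$$
\|Dh-I\|_\beta\le\tfrac14e^{-n}\ \text{ on }\mathbb R^n,\qquad h\circ f=Fh\ \text{ on }B_\delta .
$$

*Proof.* We work in the inner product $\sum_{t\ge0}\langle F^tx,F^tx'\rangle$. It is equivalent to the Euclidean one up to a factor $C$, preserves the bounds on $F^t$ and $F^{-1}$, and gives $\|F\|\le1$. The letter $K$ denotes quantities bounded by $e^{Cn}$ and independent of the scale $\eta$ introduced below.

*Step 1: spectral bands.* Put $\theta=\rho^{1/7}$, let $m$ be least with $\theta^{2m}<\mu$, and set $\beta_0=1/(4m+2)$. For $|z|\le1$ we have $\|(zI-F)^{-1}\|\le2^n/|\det(zI-F)|$. By (4), we can therefore choose
$$
r_j\in[\theta^{2j+1},\theta^{2j}],\qquad 0\le j\le m+1,
$$
so that $\|(zI-F)^{-1}\|\le K$ on $|z|=r_j$. For $1\le j\le m$, these choices give
$$
\rho\, r_{j-1}^{1-\beta}\le\theta^{1/2}r_{j+1},\qquad r_{j+1}r_j^{-1-\beta}\le\theta^{1/2}. \tag{6}
$$

Let $Q_j$ be the real spectral projection of $F$ for $|z|>r_j$. Then $Q_0=0$ and $Q_m=Q_{m+1}=I$. The integral $\frac1{2\pi \mathrm i}\oint_{|z|=r_j}z^t(zI-F)^{-1}dz$ equals $F^t(I-Q_j)$ for $t\ge0$ and $-F^tQ_j$ for $t<0$. Hence
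$$
\|F^t(I-Q_j)\|\le Kr_j^t,\qquad \|F^{-t}Q_j\|\le Kr_j^{-t}\qquad(t\ge0). \tag{7}
$$
Put $P_j=Q_j-Q_{j-1}$ and
$$
\Omega=\{\xi:|P_j\xi|\le2\text{ for }1\le j\le m\},\qquad \chi(\xi)=\prod_{j=1}^m\chi_0(|P_j\xi|).
$$
The set $\Omega$ is a convex body of diameter at most $4m$. It is mapped into itself by $F$ and by every $Q_j$. The first two derivatives of $\chi$ are bounded by $K$.

*Step 2: the nonlinear terms.* For $\eta\in(0,1)$, let $g(\xi)=\eta^{-1}f(\eta\xi)-F\xi$. Then $g(0)=0$, $Dg(0)=0$ and $\operatorname{Lip}(Dg)\le C\eta$.

Let $\mathcal U$ be the set of tuples $(u_1,\dots,u_m)$ of $C^1$ maps $\Omega\to\mathbb R^n$ satisfying
$$
u_j(0)=0,\qquad u_j=u_j\circ Q_j,\qquad \|D(u_j\circ F^t)\|_\beta\le r_{j-1}^t\quad(t\ge0).
$$
Norms of functions are taken on $\Omega$ unless stated otherwise. The set $\mathcal U$ is nonempty and convex, and it is compact in $C^1$ by the Arzelà–Ascoli theorem. Given a tuple in $\mathcal U$, put
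$$
\psi_0=0,\qquad \psi_j=Q_j+u_1+\dots+u_j,\qquad g_j=g\circ\psi_j-g\circ\psi_{j-1}.
$$
Note that $g_j=g_j\circ Q_j$.

Fix $t\ge0$, and write $X=\psi_j\circ F^t$ and $X'=\psi_{j-1}\circ F^t$. The chain rule and (7) give
$$
\|DX\|_\beta,\ \|DX'\|_\beta\le K\rho^t,\qquad \|D(X-X')\|_\beta\le Kr_{j-1}^t .
$$
Now
$$
D(g_j\circ F^t)=[Dg(X)-Dg(X')]\,DX'+Dg(X)\,D(X-X').
$$
The bracket has supremum at most $K\eta r_{j-1}^t$ and Lipschitz constant at most $K\eta$. By interpolation, its $\|\cdot\|_\beta$ norm is at most $K\eta r_{j-1}^{(1-\beta)t}$. Also $\|Dg(X)\|_\beta\le K\eta\rho^t$. Therefore
$$
\|D(g_j\circ F^t)\|_\beta\le K\eta\,(\rho\, r_{j-1}^{1-\beta})^t. \tag{8}
$$

Extend $\chi g_j$ by zero, and define $G_j=(\chi g_j)\circ Q_j$ on $\mathbb R^n$. On $\Omega$ we have $G_j=(\chi\circ Q_j)g_j$. Since $g_j(0)=0$, the product rule shows that (8) also holds for $G_j$.

For negative times, we use $\|DG_j\|_\beta\le K\eta$ on $\mathbb R^n$ and $G_j\circ F^{-t}=G_j\circ(F^{-t}Q_j)$. By (7), these give $\|D(G_j\circ F^{-t})\|_\beta\le K\eta r_j^{-(1+\beta)t}$. Combining both estimates with (6), we obtain
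$$
\|D(G_j\circ F^l)\|_\beta\le K\eta\,\theta^{|l|/2}r_{j+1}^{\,l}\qquad(l\in\mathbb Z). \tag{9}
$$

*Step 3: a fixed point.* Define
$$
\tilde u_j=\sum_{l\in\mathbb Z}E_{j,l}\,G_j\circ F^l,\qquad
E_{j,l}=\begin{cases}-F^{-l-1}Q_{j+1},&l\ge0,\\ F^{-l-1}(I-Q_{j+1}),&l<0.\end{cases}
$$
By (7), $\|E_{j,l}\|\le Kr_{j+1}^{-l}$. So by (9) the series converges in $C^{1,\beta}$, uniformly over $\mathcal U$. The matrix $E_{j,l-1}-FE_{j,l}$ is $I$ for $l=0$ and zero otherwise. Hence
$$
\tilde u_j\circ F-F\tilde u_j=G_j. \tag{10}
$$
Moreover, $\tilde u_j\circ F^t=\sum_lE_{j,l-t}\,G_j\circ F^l$, so
$$
\|D(\tilde u_j\circ F^t)\|_\beta\le K\eta\, r_{j+1}^t\qquad(t\ge0). \tag{11}
$$
We also have $\tilde u_j(0)=0$ and $\tilde u_j=\tilde u_j\circ Q_j$. Thus $(u_j)\mapsto(\tilde u_j)$ maps $\mathcal U$ into itself when $K\eta\le1$. This map is continuous in $C^1$, because each term of the uniformly convergent series is. Schauder's theorem gives a fixed point.

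*Step 4: rescaling.* At the fixed point, put $u=\sum_ju_j$ and $\psi=\psi_m=\mathrm{id}+u$. By (11), $\|Du\|_\beta\le K\eta$. There is $R\in[1/K,1]$ such that $|P_j\xi|\le1$ on $B_{2R}$ for all $j$. On this ball $\sum_jG_j=g\circ\psi$, so summing (10) gives
$$
\psi\circ F=(F+g)\circ\psi .
$$

Multiply $u$ by $\chi_0(|\xi|/R)$ and extend it by zero. Then $\|Du\|_\beta\le K\eta$ on $\mathbb R^n$, and the last identity still holds on $B_R$. The map $\hat\psi(x)=\eta\psi(x/\eta)$ satisfies
$$
\|D\hat\psi-I\|_\beta\le K\eta^{1-\beta}\ \text{ on }\mathbb R^n,\qquad \hat\psi\circ F=f\circ\hat\psi\ \text{ on }B_{\eta R}.
$$
Take $\eta=e^{-C'n}$ with $C'$ large. Then $\hat\psi$ is a diffeomorphism, and $h=\hat\psi^{-1}$ satisfies $\|Dh-I\|_\beta\le\frac14e^{-n}$ in the Euclidean norm. The conjugacy holds on $\hat\psi(B_{\eta R})\supset B_{\eta R/2}$, which contains a Euclidean ball of radius $e^{-Cn}$. ∎

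### B. Proof of the upper bound

By Proposition 1, there is an integer $T$ with $1\le T\le Cn$ such that $f^t(B)\subset B_\delta$ for all $t\ge T$. We cover part of this transient with delay coordinates, and the rest by pulling $h$ back along trajectories, as in [1], [5].

Put $q=\min\{T,\lfloor N/n\rfloor-1\}$ and $d=T-q$. For $\gamma>0$, define
$$
H=F^{-d}\,h\circ f^d,\qquad \phi=(H,\ \gamma H\circ f,\ \dots,\ \gamma H\circ f^q), \tag{12}
$$
and pad $\phi$ with zeros to dimension $N$. For $x\in B$ and $t\ge q$, we have $H(f^{t+1}(x))=FH(f^t(x))$. Thus **D1** holds with a block upper triangular matrix whose diagonal blocks are zero, except for one copy of $F$. This matrix is Schur stable. By (1), $\phi$ is $C^{1,\beta}$.

As $\gamma\to0$, the upper and lower Lipschitz constants of $\phi$ on $\mathbb R^n$ tend to those of $H$. A scalar multiple of $\phi$ then satisfies **D2** on all of $\mathbb R^n$.

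If $d=0$, then $H=h$, and small $\gamma$ gives $\log\kappa\le e^{-n}$. If $d\ge1$, each of $F^{-d}$ and $f^d$ has distortion at most $a(\rho/\mu)^d$. Hence
$$
\log\kappa\le Cd\le C(T+2-N/n).
$$
This proves the upper bound in (5). ∎

### C. A system that needs lifting

The following system couples a long non-normal chain to a quadratic term, an idea we take from the counterexample in [9]. Here one chain drives about $n/3$ directions at once, which produces the second factor of $n$.

Fix positive constants with $\mu<\nu<\omega<\lambda<\sigma^2<\rho^2$, and define $\alpha\in(0,1)$ by $\sigma^\alpha\nu^{1-\alpha}=\omega$. Put
$$
k=\lfloor n/3\rfloor,\qquad \ell=n-2k,\qquad j_*=\lfloor\alpha\ell\rfloor .
$$
Index the standard basis $e_j$ of $\mathbb R^\ell$ modulo $\ell$. Let $Se_j=\sigma e_{j-1}$ for $1\le j\le j_*$, and $Se_j=\nu e_{j-1}$ otherwise. For $x=(p,v,y)\in\mathbb R^k\times\mathbb R^\ell\times\mathbb R^k$, define
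$$
f_n(p,v,y)=\big(\sigma p,\ Sv,\ \lambda y+b\,\chi_0(|x|)\,v_0\,p\big). \tag{13}
$$
The linear part has singular values in $[\nu,\sigma]$. The first two derivatives of the nonlinear term are bounded by $Cb$. We fix $b>0$ small, independently of $n$, so that $f_n\in\mathcal C_n$ and $\|Df_n\|\le\rho$.

All our lower bounds use only the following properties.

**Lemma 1.** The map $f_n$ fixes the origin and is $\rho$-Lipschitz on $B$, and $f_n^t(p,0,y)=(\sigma^tp,0,\lambda^ty)$. For $0\le j\le j_*$, there is a number $\Gamma_j$ with $ce^{cj}\le\Gamma_j\le C\omega^{-j}$ such that
$$
\big|f_n^t(p,\delta e_j,0)-(\sigma^tp,\ 0,\ \lambda^t\delta\,\Gamma_j\,p)\big|\le C\omega^{t-j} \tag{14}
$$
whenever $(p,\delta e_j,0)\in B$ and $t\ge0$.

*Proof.* The first assertions follow from (13). In each cycle, the orbit of $e_0$ under $S$ meets all the weights $\nu$ before the weights $\sigma$. Since $j_*/\ell\le\alpha$, this gives $|S^te_0|\le\omega^t$. Hence $|S^te_j|\le\omega^{t-j}$ for all $t\ge0$ and $0\le j\le j_*$. Set
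$$
\Gamma_j=b\sum_{i\ge0}\lambda^{-i-1}\sigma^i(S^ie_j)_0 .
$$
The terms are nonnegative, and the term $i=j$ is at least $b(\sigma^2/\lambda)^j$. The sum over $i\ge t$ is at most $C\lambda^{-t}\omega^{t-j}$. Finally, the $y$-component at time $t$ is $\lambda^t\delta p$ times the sum over $i<t$. ∎

**Remark 2.** The system (13) has a polynomial linearization on $B$ with $N=n$: replace $y$ by $y+b\,e_0^\top(\lambda I-\sigma S)^{-1}v\,p$. Its coefficients include the exponentially large numbers $\Gamma_j$. Alternatively, appending the $k\ell$ products $v_jp_i$ to the state gives an embedding with distortion $\sqrt2$. Theorem 1 says that no other smooth observables, even with a nonlinear decoder, can save more than a constant factor in dimension while keeping the distortion subexponential.

### D. Proof of the lower bound

The key fact is linear. If a bounded response settles onto the mode $\lambda^t$ with amplitude $\Gamma$ in $k$ directions, then the system needs on the order of $k\log\Gamma$ states.

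**Lemma 2.** Let $A\in\mathbb R^{N\times N}$ be Schur stable, $W\in\mathbb R^{N\times k}$ with $k\le N$, $0<r<\lambda<1$ and $T\ge1$. Suppose that, for every $t\ge0$,
$$
\|A^tW\|_{\rm HS}+(\lambda-r)^{-T}\|(A-\lambda I)A^{T+t}W\|_{\rm HS}\le M\sqrt k .
$$
Then, for $i=\lceil k/2\rceil$,
$$
s_i(\lambda^{-T}A^TW)\le2M(16/r)^{2N/k}.
$$

*Proof.* On the disc $|z-\lambda|\le r$, consider the holomorphic function
$$
Y(z)=(z-\lambda)\sum_{t=0}^{T-1}z^{-t-1}A^tW+z^{-T}A^TW .
$$
It satisfies $Y(\lambda)=\lambda^{-T}A^TW$ and
$$
X(z):=(zI-A)Y(z)=(z-\lambda)W-z^{-T}(A-\lambda I)A^TW .
$$
By hypothesis, $\|A^tX(z)\|_{\rm HS}\le M\sqrt k$ for all $t$.

Give $\mathbb C^N$ the Hilbert norm $|w|_*^2=\sum_{t\ge0}4^{-t}|A^tw|^2$. This can only increase the singular values of $Y(\lambda)$. In the new norm, $\|A\|\le2$ and $\|X(z)\|_{\rm HS}^2\le\frac43M^2k$.

The norm of the exterior power $\wedge^iX$ is the product of the $i$ largest singular values of $X$. The arithmetic–geometric mean inequality therefore gives $\|\wedge^iX(z)\|\le(2M)^i$.

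By (4), there is a circle about $\lambda$, of radius less than $r$, on which $|\det(zI-A)|\ge(r/4)^N$. Since $\|zI-A\|\le4$, on this circle
$$
\|\wedge^i(zI-A)^{-1}\|\le\frac{4^N}{|\det(zI-A)|}\le(16/r)^N .
$$
The maximum principle for $\wedge^iY$ now yields
$$
s_i(Y(\lambda))^i\le\|\wedge^iY(\lambda)\|\le(2M)^i(16/r)^N .
$$
Taking $i$-th roots completes the proof. ∎

We apply the lemma with errors included, for later use.

**Proposition 2.** Let $(\phi,A)$ satisfy the first inequality in (2) for $f_n$. Suppose that $\|D\phi\|\le\kappa$ and $[D\phi]_\beta\le\Lambda$ on $B$. Put
$$
J=D_y\phi(0),\qquad \zeta=\max\{\omega,\lambda\rho^\beta\},\qquad r=(\lambda-\zeta)/2 .
$$
There is a constant $C_0$ such that, if $0\le j\le j_*$ and $T\ge1$ satisfy
$$
C_0(\kappa+\Lambda)\,\omega^{-j}\zeta^T+8\varepsilon\le(\lambda-r)^T, \tag{15}
$$
then
$$
\Gamma_j\,s_k(J)\le12\,\kappa\,(16/r)^{2N/k}. \tag{16}
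$$

*Proof.* Let $p_l$ be half the $l$-th unit vector of $\mathbb R^k$, and let $W$ have columns
$$
W_l=4\big[\phi(p_l,\tfrac12e_j,0)-\phi(p_l,0,0)\big].
$$
Up to an error of $8\varepsilon$, the vector $A^tW_l$ is four times the difference of $\phi$ along the two trajectories. In particular, $|A^tW_l|\le2\kappa+8\varepsilon$.

At time $t$, both trajectories lie in $B_{\rho^t}$, where $\|D\phi-D\phi(0)\|\le\Lambda\rho^{\beta t}$. By (14), their difference is within $C\omega^{t-j}$ of $(0,0,\frac12\lambda^t\Gamma_jp_l)$. Integrating $D\phi$ along the segment between them gives
$$
|A^tW_l-\lambda^t\Gamma_jJ_l|\le C\kappa\,\omega^{t-j}+\Lambda\rho^{\beta t}\lambda^t\Gamma_j+8\varepsilon\le C_0(\kappa+\Lambda)\omega^{-j}\zeta^t+8\varepsilon .
$$
Thus (15) implies
$$
\|A^tW-\lambda^t\Gamma_jJ\|_{\rm HS}\le(\lambda-r)^T\sqrt k\qquad(t\ge T). \tag{17}
$$

Using (17) at two consecutive times gives $\|(A-\lambda I)A^tW\|_{\rm HS}\le2(\lambda-r)^T\sqrt k$ for $t\ge T$. Since $8\varepsilon\le1\le\kappa$, Lemma 2 applies with $M=5\kappa$.

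By (17), the matrix $E=\Gamma_jJ-\lambda^{-T}A^TW$ has $\|E\|_{\rm HS}\le\sqrt k$. Hence $s_{k-i+1}(E)\le\sqrt2$ for $i=\lceil k/2\rceil$. Weyl's inequality gives
$$
\Gamma_js_k(J)\le s_i(\lambda^{-T}A^TW)+s_{k-i+1}(E)\le10\kappa(16/r)^{2N/k}+\sqrt2,
$$
which implies (16). ∎

To finish the proof of Theorem 1, take any $C^{1,\beta}$ embedding of $f_n$. Then $\varepsilon=0$, and **D2** gives $s_k(J)\ge1$. Since $\zeta<\lambda-r$, condition (15) holds with $j=j_*$ for all large $T$, whatever the value of $\Lambda$. Taking logarithms in (16) gives
$$
\log\kappa\ge cn-C-CN/n .
$$
The additive constant can be absorbed because $N\ge n$. ∎

**Remark 3.** Theorem 1 makes the equivalence in [1, Theorem 1] quantitative. For the embedding (12) and any $\bar\rho\in(\rho,1)$, put $P=\sum_{t\ge0}\bar\rho^{-2t}(A^t)^\top A^t$. Then $A^\top PA\preceq\bar\rho^2P$. Differentiating **D1** shows that, on $B$,
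$$
I\preceq D\phi^\top P\,D\phi\preceq\frac{a^2\kappa^2}{1-\rho^2/\bar\rho^2}\,I .
$$
So $Cn^2$ observables certify the rate $\bar\rho$ with a condition number independent of $n$.

Conversely, the lower bound used **D2** only through $\|D\phi\|\le\kappa$ and $s_k(J)\ge1$. It therefore applies to a multiple of $P^{1/2}\phi$ for any $P\succ0$. Although $f_n$ contracts in the identity metric, every certificate $a_1I\preceq D\phi^\top PD\phi\preceq a_2I$ built from at most $cn^2$ smooth observables satisfying **D1** has $a_2/a_1\ge e^{cn}$.

## IV. Limits of the Learning Framework

A learned model is not exact, and its observables need not be differentiable. We now allow both possibilities. In this section,
$$
0\le\varepsilon\le1/e,\qquad \tau=\min\{n,\log(1/\varepsilon)\},
$$
with $\tau=n$ when $\varepsilon=0$.

### A. Smooth observables

**Theorem 2.**

1. For $\beta\in(0,\beta_0]$, every $f\in\mathcal C_n$ has an $\varepsilon$-model with $\|D\phi\|_\beta\le C$ and $N\le Cn\tau$.
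2. For $\beta\in(0,1]$, every $\varepsilon$-model of $f_n$ with $\|D\phi\|_\beta\le\kappa$ on $B$ satisfies $\log\kappa\ge c\tau-CN/n$.

Consequently, for $\beta\le\beta_0$ and any bound $\kappa$ between $C$ and $e^{c\tau/2}$, the least dimension that suffices for all of $\mathcal C_n$ is $\Theta(n\tau)$.

*Proof.* (1) If $\tau=n$, take twice the exact embedding (12), with $d=0$ and $\gamma=1$. Its blocks have $\|D(h\circ f^t)\|_\beta\le C\rho^t$ by (1), so $\|D\phi\|_\beta\le C$.

Otherwise, take $\phi(x)=(x,f(x),\dots,f^{T-1}(x))$. Let $A$ be the nilpotent block shift, and let $\phi^L$ select the first block. Reconstruction is exact, and (1) gives $\|D\phi\|_\beta\le C$. The simulation error is at most $a\rho^T/\sqrt{1-\rho^2}$, which is at most $\varepsilon$ for $T=\lceil C\tau\rceil$.

(2) Theorem 1 covers $\varepsilon=0$, so let $\varepsilon>0$. Put $j=\lfloor c_1\tau\rfloor$, where $c_1\le\alpha/3$ is chosen below. Then $j\le j_*$ and $\varepsilon\le e^{-j/c_1}$. If $\kappa\ge e^j$, the claim holds. We may therefore assume $\kappa<e^j$, which forces $j\ge1$.

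Take $\Lambda=\kappa$ and $T=C_1j$. Choose the integer $C_1$ so large that the first term in (15) is at most $\frac12(\lambda-r)^T$. Then choose $c_1$ so small that
$$
8\varepsilon\le\tfrac12(\lambda-r)^T,\qquad \kappa(8\varepsilon)^\beta\le\tfrac14 .
$$
Both choices are independent of $j$, and (15) now holds. For a unit vector $y$, (3) gives
$$
6\varepsilon\le|\phi(0,0,8\varepsilon y)-\phi(0)|\le8\varepsilon\big(|Jy|+\kappa(8\varepsilon)^\beta\big).
$$
Hence $s_k(J)\ge1/2$, and the claim follows from (16). ∎

### B. Lipschitz observables

The experiments in [1] use ReLU networks. The next bound holds for such networks of any width and depth. The use of the Borsuk–Ulam theorem to bound the dimension of a continuous encoder comes from nonlinear approximation theory [12]. We apply it to many time scales at once.

**Theorem 3.** Every $\varepsilon$-model of $f_n$ whose encoder is $\kappa$-Lipschitz on $B$ satisfies
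$$
\log(2\kappa)\ge c\,\tau\,e^{-CN/n}.
$$
In particular, exact embeddings with $N=O(n)$ have distortion exponential in $n$. Polynomial distortion requires $N=\Omega(n\log n)$.

*Proof.* Let $R$ be a large integer, depending only on the fixed parameters. Define
$$
j_1=\lceil R\log(2\kappa)\rceil,\qquad t_l=Rj_l,\qquad j_{l+1}=Rt_l .
$$
Let $m$ be the number of indices $l\ge1$ with $j_{l+1}\le\tau$. Then
$$
\tau<j_{m+2}\le2R^{2m+3}\log(2\kappa).
$$
It therefore suffices to prove $N\ge mk$, and we may assume $m\ge1$. For large $R$, we have $j_m\le j_*$.

*Step 1: test vectors.* For $l\le m$, put $\delta_l=\Gamma_{j_l}^{-1/2}$. Then $\delta_l\le Ce^{-cj_l}\le1/2$ for large $R$. For $y\in\mathbb R^k$ with $|y|=1/2$, define
$$
w_l(y)=\big[\phi(\delta_ly,\delta_le_{j_l},0)-\phi(0)\big]-\big[\phi(\delta_ly,0,y)-\phi(0,0,y)\big].
$$
All four arguments lie in $B$. Each bracket compares nearby points, so (2) gives
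$$
|A^tw_l(y)|\le3\kappa\delta_l+4\varepsilon. \tag{18}
$$
Alternatively, pair the first term with the third. Since $\delta_l^2\Gamma_{j_l}=1$, estimate (14) gives
$$
\big|A^tw_l(y)-\phi(0,0,\lambda^ty)+\phi(0)\big|\le C\kappa\,\omega^{t-j_l}+4\varepsilon. \tag{19}
$$
Thus $A^tw_l(y)$ is negligible compared with $\lambda^t$ at early times, but it encodes $y$ at late times.

Define continuous odd maps on $\mathbb R^k$ by
$$
\hat w_l(y)=|y|\Big[w_l\Big(\frac{y}{2|y|}\Big)-w_l\Big(-\frac{y}{2|y|}\Big)\Big],\qquad \hat w_l(0)=0 .
$$

*Step 2: separation of scales.* For large $R$ and $i,l\le m$, we have
$$
\begin{aligned}
\lambda^{-t_i}\varepsilon&\le\lambda^{-\tau/R}e^{-\tau}\le e^{-j_l},\\
\lambda^{-t_i}\delta_l&\le\lambda^{-j_l/R}\delta_l\le Ce^{-cj_l}&&(l>i),\\
\lambda^{-t_i}\omega^{t_i-j_l}&\le\big((\omega/\lambda)^R/\omega\big)^{j_i}\le e^{-j_l}&&(l\le i).
\end{aligned}
$$
Here $c,C$ are independent of $R$. Since $j_l\ge lR\log(2\kappa)$, a further increase of $R$ makes any fixed multiple of $\kappa e^{-cj_l}$ at most $(100\kappa)^{-l}$.

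Put $M_i=\lambda^{-t_i}A^{t_i}$. For $l>i$, use (18). For $l\le i$, use (19) together with (3) and the Lipschitz bound. This gives
$$
|M_i\hat w_i(y)|\ge\tfrac12|y|,\qquad
|M_i\hat w_l(y)|\le\begin{cases}2\kappa|y|,&l<i,\\ (100\kappa)^{-l}|y|,&l>i.\end{cases} \tag{20}
$$

*Step 3: counting dimensions.* Suppose that $N<mk$. By the Borsuk–Ulam theorem, there is a nonzero tuple $(y_1,\dots,y_m)$ with $\sum_l\hat w_l(y_l)=0$. Choose $i$ to maximize $(10\kappa)^{-i}|y_i|$, so that $|y_l|\le(10\kappa)^{l-i}|y_i|$ for all $l$. Apply $M_i$ to the vanishing sum and divide by $|y_i|$. By (20),
$$
\frac12\le2\kappa\sum_{d\ge1}(10\kappa)^{-d}+\sum_{l\ge2}10^{-l}\le\frac29+\frac1{90},
$$
which is a contradiction. ∎

## V. Continuous-time Case

In continuous time, Definitions 2 and 3 are read with the flow in place of $f^t$, and with $\exp(A_ct)$, for a Hurwitz matrix $A_c$, in place of $A^t$.

Let $U$ be the nilpotent shift on $\mathbb R^\ell$, with $Ue_0=0$ and $Ue_j=e_{j-1}$ for $1\le j<\ell$. Consider
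$$
\dot p=-p,\qquad \dot v=(-5I+4U)v,\qquad \dot y=-3y+\tfrac12v_0\,p. \tag{21}
$$

**Proposition 3.** The system (21) is contracting on $B$ in the Euclidean metric. The lower bounds of Theorems 1–3 hold for its continuous-time embeddings and models.

*Proof.* On $B$, the symmetric part of the Jacobian is at most $-\frac12I$. So $B$ is forward invariant, and the time-one map is $e^{-1/2}$-Lipschitz there. The flow is linear on $\{v=0\}$.

If $v(0)=e_j$, then
$$
v_0(t)=e^{-5t}\frac{(4t)^j}{j!},\qquad |v(t)|\le e^{-5t}\sum_{i\le j}\frac{(4t)^i}{i!}\le4^je^{-4t}.
$$
Set
$$
\Gamma_j=\frac12\int_0^\infty e^{2s}v_0(s)\,ds=\frac16\Big(\frac43\Big)^j .
$$
The part of this integral beyond time $t$ is at most $4^je^{-2t}$. Variation of constants now gives (14), with $\sigma=e^{-1}$, $\lambda=e^{-3}$ and $\omega=e^{-4}$, for every $j<\ell$.

Hence the time-one map has all the properties in Lemma 1, with $\rho=e^{-1/2}$ and, for instance, $\alpha=1/2$. The three proofs apply with $A=\exp(A_c)$. ∎

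## VI. Conclusion

Lifting is not needed to linearize an invertible contracting system, but in the worst case it is needed to do so with good conditioning. For discrete-time systems and $C^{1,\beta}$ observables with small $\beta$, the required dimension has order $n^2$. With bounded $C^{1,\beta}$ norm and error $\varepsilon$, it has order $n\min\{n,\log(1/\varepsilon)\}$.

Two gaps remain. For merely Lipschitz or $C^1$ observables, our bounds place the dimension between $n\log n$ and $n^2$. In continuous time we have proved only the lower bounds, because the delay construction has no direct counterpart there.
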